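# Parallel Langevin Monte Carlo in a Number of Rounds Independent of the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Langevin samplers evaluate the gradient of the potential at $R$ points at once, and repeat this $Q$ times to make the points consistent with one another. In existing analyses, $Q$ grows with the required accuracy. We show that this is unnecessary for strongly convex potentials with Lipschitz gradient. In dimension $p$ and with condition number $\kappa$, a randomized Newton iteration reaches any Wasserstein accuracy $\varepsilon$ in $O(\kappa\log(2\kappa p))$ rounds of $\mathrm{poly}(\kappa,p)\,\tilde O(1/\varepsilon)$ queries. We also determine, for fixed $p$ and $Q$, the exact exponent of $R$ in the minimax error of pathwise simulation, for both the vanilla and the kinetic diffusion. Attaining the optimal exponent takes $\log_2p+O(1)$ rounds for the former and $\log_{3/2}p+O(1)$ for the latter.

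## 1. Introduction

When gradients are expensive and processors are plentiful, the running time of a sampler is governed by its number of *rounds*. A round is a batch of gradient queries that can be issued simultaneously. For Langevin algorithms, the standard way to save rounds goes back to Shen and Lee [2]. One places $R$ random midpoints in a time step and updates them all at once by $Q$ Picard iterations.

Yu and Dalalyan [1] analyzed this method for the vanilla and kinetic diffusions. To obtain the accuracy that $R$ midpoints can offer, they take $Q\gtrsim1+\log R$. Their samplers reach Wasserstein error $\varepsilon\sqrt{p/m}$, where $m$ is the strong convexity constant, in $O(\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon))$ rounds. For fixed $\kappa$, the width $R$ is of order $\varepsilon^{-2}$ in the vanilla case and $\varepsilon^{-1}$ in the kinetic case.

Anari, Chewi and Vuong [3] obtained comparable results under a log-Sobolev inequality. Zhou and Sugiyama [4] reduced the number of rounds to order $\log(p/\varepsilon)$ for fixed $\kappa$, and Dogariu [5] showed that order $\log p$ is necessary. The cost of high-accuracy sequential samplers, such as [7], also grows with $\log(1/\varepsilon)$.

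The condition $Q\gtrsim\log R$ reflects the slow convergence of Picard iteration. Newton's method is faster, but its usual analysis needs a Lipschitz Hessian, which is not available here. This leads to the following question.

*How many rounds are really needed to turn $R$ parallel units into accuracy?*

We give two answers.

- **A sampler whose number of rounds does not depend on the accuracy.** The Brownian noise supplies the regularity that Newton's method lacks. Theorem 1 uses this to sample in $O(\kappa\log(2\kappa p))$ rounds for every $\varepsilon$, with width nearly linear in $1/\varepsilon$. To our knowledge, this is the first bound independent of $\varepsilon$ for this class at width polynomial in $p/\varepsilon$.
- **The optimal error for each number of rounds.** Theorem 2 shows that the smallest pathwise error achievable by any algorithm with $Q$ rounds of $R$ queries is $R^{-a_Q+o(1)}$, with an explicit exponent $a_Q$.

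**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_k$ for the $L^k$ norm of a random vector, and $\|\cdot\|_\infty$ for the supremum norm of a function or path. The Wasserstein-2 distance is $\mathsf W_2$, and $W$ is a standard Brownian motion in $\mathbb R^p$. The heat semigroup is $P_rg(x)=\mathbb E\,g(x+\sqrt{2r}N)$, where $N\sim\mathcal N(0,I_p)$.

## 2. Parallelized randomized Newton iteration: the vanilla Langevin diffusion

The target is $\pi\propto e^{-f}$. We put $b=-\nabla f$ and work under the assumption of [1].

**Assumption 1.** The function $f:\mathbb R^p\to\mathbb R$ is twice differentiable and $mI_p\preccurlyeq\nabla^2f\preccurlyeq MI_p$, with $m>0$. We set $\kappa=M/m$ and denote the minimizer of $f$ by $x^*$.

Rescale so that $m=1$, and consider the diffusion
$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=0.$$
Fix a step $\delta$ and a number $n$ of steps that covers the whole mixing time. Let $\xi_j=\sqrt2(W_{(j+1)\delta}-W_{j\delta})$. Given an approximation $y=(y_j)_{j\le n}$ of $(X_{j\delta})_{j\le n}$, we replace $b$ near each $y_j$ by a random affine function and solve the resulting linear recursion. The increments $\xi_j$ are the same in all rounds.

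**Algorithm 1 (one Newton round).** *Input:* a path $y$ and a bound $\eta$ on its error. *Output:* a path $y^+$.

1. Set $u=\max(\eta^{4/3},\delta)$.
2. For $j=0,\dots,n-1$ in parallel, draw $U_j$ uniformly in $[0,1]$ and $N_j\sim\mathcal N(0,I_p)$. Set $\sigma_j=\sqrt{2(u+U_j\delta)}$ and compute
$$G_j=b(y_j+\sigma_jN_j),\qquad H_j=\sigma_j^{-1}\big(G_j-b(y_j)\big)N_j^\top .$$
3. Set $y_0^+=0$ and
$$y^+_{j+1}=y_j^++\delta\big[G_j+H_j(y_j^+-y_j)\big]+\xi_j. \tag{1}$$

Each node costs two gradient queries. On average, (1) is a Newton step for the drift smoothed over a time $u$. The Jacobian of that drift is $O(u^{-1/2})$-Lipschitz, so linearization costs $\eta^2/\sqrt u$.

Smoothing changes the drift by $O(\sqrt u)$. If the path also moved by that much, nothing would be gained. However, the change averages out along the diffusion, and the path moves by only $O(u)$. Balancing the two errors turns $\eta$ into $\eta^{4/3}$.

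**Theorem 1.** *There is a universal constant $C$ with the following property. Let $f$ satisfy Assumption 1 with $|x^*|\le\sqrt{p/m}$. Let $\varepsilon\in(0,1)$ and $\Lambda=2\kappa p\log(e/\varepsilon)$. Iterating Algorithm 1 from the initial path of Lemma 2 produces a random vector whose law $\hat\pi$ satisfies*
$$\mathsf W_2(\hat\pi,\pi)\le\varepsilon\sqrt{p/m}.$$
*The whole procedure uses at most $C\kappa\log(2\kappa p)$ rounds, each of at most $\Lambda^C/\varepsilon$ gradient queries.*

All proofs are in the appendices.

Several ingredients have earlier sources. Newton's method on path space was studied for stochastic equations in [8]. Newton-type iterations were used for time parallelization in [9], and for Markov chain samplers, with randomized Jacobians, in [10]. The estimator $H_j$ is the Gaussian two-point estimator of [11]. The averaging argument is a discrete form of the Itô–Tanaka trick [12]. The same effect underlies the nearly first-order convergence of the Euler scheme for Lipschitz drifts [13]; see also the first-order bias bound of [14]. What is new here is that it yields superlinear convergence under Assumption 1 alone.

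## 3. Optimal error for a given number of rounds: the vanilla and kinetic diffusions

We now fix the dimension, a horizon $h>0$ and constants $0<m<M$, and let $R$ grow. Let $\mathcal F$ be the class of potentials satisfying Assumption 1 with $x^*=0$. Both diffusions of [1], started at the origin, solve an equation of the form
$$X_t=Z_t+\int_0^tK(t-u)\,b(X_u)\,du,\qquad t\in[0,h]. \tag{2}$$

- **Vanilla case.** Here $K=1$ and $Z=\sqrt2W$. We set $\nu=2$.
- **Kinetic case.** Here $K(u)=1-e^{-\gamma u}$ with $\gamma\ge5M$, and $Z_t=\int_0^tV_u\,du$. The velocity satisfies $dV=-\gamma V\,dt+\sqrt2\gamma\,dW$ with $V_0\sim\mathcal N(0,\gamma I_p)$ independent of $W$. We set $\nu=1$.

The number $\nu$ is the dimension of a typical trajectory. We also set $\beta=1+\nu/2$.

A *$(Q,R)$-algorithm* is given the entire path $Z$ and an independent random seed. It makes $Q$ rounds of at most $R$ queries to $\nabla f$, each round depending on the earlier answers, and returns a vector $\hat X$. Computation between rounds is unrestricted. Let $\mathcal E(Q,R)$ be the infimum of those $\varepsilon$ for which some such algorithm satisfies
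$$\mathbb P\big(|\hat X-X_h|\le\varepsilon\big)\ge\tfrac12\qquad\text{for all }f\in\mathcal F.$$

**Theorem 2.** *Fix $p>\nu$ and $Q\ge1$. As $R\to\infty$, we have $\mathcal E(Q,R)=R^{-a_Q+o(1)}$, where*
$$a_Q=\min\bigg\{\frac\beta\nu,\ \frac\beta p\sum_{j=0}^{Q-1}\Big(\beta\Big(1-\frac\nu p\Big)\Big)^j\bigg\}. \tag{3}$$
*Moreover, an algorithm making $R$ queries in total, in any number of rounds, has error at least $R^{-\beta/\nu-o(1)}$.*

The upper bound holds for the whole path in the supremum norm. The level $1/2$ can be replaced by any number in $(0,1)$.

Formula (3) has a geometric explanation. Knowing the drift at spatial resolution $s$ determines the path up to an error $s^\beta$. A path known up to an error $\eta\ge s$ lies in a tube of volume $\eta^{p-\nu}$, and exploring that tube at resolution $s$ takes $\eta^{p-\nu}s^{-p}$ queries. This gives the recursion
$$a_0=0,\qquad a_{q+1}=\beta\,\psi(a_q),\qquad \psi(a)=\min\Big\{\frac{1+(p-\nu)a}{p},\frac1\nu\Big\}, \tag{4}$$
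whose solution is (3). The lower bound shows that no algorithm can skip a step of this recursion.

The closest earlier results concern the extreme values of $Q$. For ordinary differential equations, Kacewicz [15] compared nonadaptive and fully adaptive information, and showed that only the former has a rate that deteriorates with the dimension. Cao, Lu and Wang [16] proved that the order $3/2$ of the kinetic randomized midpoint method is optimal, in a model that also charges for observing the Brownian motion. Theorem 2 covers every fixed $Q$ and gives the Brownian motion for free. Its lower bound uses random bumps in the manner of Bakhvalov [17], with one scale of bumps per round.

## 4. Discussion

### 4.1. Consequences when parallel units are plentiful

One additional round converts Theorem 1 into a total variation bound.

**Corollary 1.** *Under the conditions of Theorem 1, total variation error $\varepsilon$ is achievable in $C\kappa\log(2\kappa p)$ rounds of at most $\Lambda^C\varepsilon^{-3/2}$ queries.*

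For fixed $\kappa>1$ and $c\in(0,1)$, Dogariu [5] shows that constant total variation error already requires $\Omega(\log p)$ rounds at width $\exp(p^{1-c})$. Corollary 1 attains this order of rounds at every accuracy. It improves on [4] when $\log(1/\varepsilon)$ is much larger than $\log p$.

There is no conflict with the high-accuracy lower bounds of [6]. Those restrict the width to a polynomial in $p$, whereas ours grows with $1/\varepsilon$.

### 4.2. Consequences when rounds are scarce

Let $Q^*$ be the smallest number of rounds for which $a_Q$ equals the sequential exponent $\beta/\nu$. Summing the geometric series in (3) gives the following.

**Corollary 2.** *In the vanilla case, the rate $R^{-1+o(1)}$ is attained exactly when $Q\ge Q^*$, where $Q^*=\log_2p+O(1)$. In the kinetic case, the rate $R^{-3/2+o(1)}$ is attained exactly when $Q\ge Q^*$, where $Q^*=\log_{3/2}p+O(1)$.*

| $p$ | 3 | 10 | 100 | 1000 |
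|---|---|---|---|---|
| $Q^*$, vanilla | 2 | 3 | 6 | 9 |
| $Q^*$, kinetic | 3 | 6 | 10 | 16 |

The advantage of the kinetic diffusion found in [1] therefore depends on having enough rounds. For $p=10$, the vanilla exponent is strictly larger when $Q\le4$, and the kinetic exponent is strictly larger when $Q\ge5$.

### 4.3. Query rounds versus total work

For pathwise simulation in fixed dimension, $Q^*$ rounds lose only a factor $R^{o(1)}$ against the best sequential algorithm with the same number of queries.

The results have the following limits. Theorem 2 is asymptotic in $R$, and its lower bound concerns pathwise simulation rather than sampling. In Theorem 1 we have not optimized the factor $\kappa$ or the power of $\Lambda$. Both theorems count query rounds, not arithmetic depth.

Recursion (1) is linear and can be evaluated by a parallel prefix computation. The initialization of Lemma 2(b), used only for exponentially small $\varepsilon$, involves sequential table look-ups. Using Lemma 2(a) throughout keeps every recursion linear and takes $O(\kappa\log\Lambda)$ rounds, which is doubly logarithmic in $1/\varepsilon$.

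## References

[1] L. Yu, A. Dalalyan. Parallelized midpoint randomization for Langevin Monte Carlo. arXiv:2402.14434.

[2] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

[3] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016.

[4] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. arXiv:2412.07435.

[5] E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

[6] H. Zhou, B. Wang, M. Sugiyama. The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045.

[7] F. Chen, S. Chewi, J. Lu, M. S. Zhang. High-accuracy simulation of Picard HMC, part I. arXiv:2609.38710.

[8] S. Kawabata, T. Yamada. On Newton's method for stochastic differential equations. Séminaire de Probabilités XXV, 1991.

[9] A. Bellen, M. Zennaro. Parallel algorithms for initial-value problems for difference and differential equations. J. Comput. Appl. Math., 1989.

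[10] D. Zoltowski, S. Wu, X. Gonzalez, L. Kozachkov, S. Linderman. Parallelizing MCMC across the sequence length. NeurIPS, 2025.

[11] Yu. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[12] F. Flandoli, M. Gubinelli, E. Priola. Well-posedness of the transport equation by stochastic perturbation. Invent. Math., 2010.

[13] O. Butkovsky, K. Dareiotis, M. Gerencsér. Approximation of SDEs: a stochastic sewing approach. arXiv:1909.07961.

[14] F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

[15] B. Kacewicz. On sequential and parallel solution of initial value problems. J. Complexity, 1990.

[16] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. Commun. Math. Sci., 2021.

[17] N. S. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik Moskov. Univ., 1959.

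[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[19] F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. J. Funct. Anal., 1988.

## Appendix A. Proof of the bound for the Newton sampler

We take $m=1$ and $M=\kappa$. In this appendix, $A\lesssim B$ means $A\le\Lambda^CB$ for a universal $C$. Universal constants $C_0,C_1,C_2$ are chosen in this order, and we set
$$\delta=\varepsilon\Lambda^{-C_1},\qquad n=\lceil\delta^{-1}\log(4/\varepsilon)\rceil,\qquad x_j=X_{j\delta},\qquad d_k(y)=\max_{j\le n}\|y_j-x_j\|_k .$$

Let $\mathbb E_j$ denote expectation given $W$ up to time $j\delta$ and the variables $(U_i,N_i)$, $i<j$, of all rounds. A path $y$ is *adapted* if each $y_j$ is a function of these variables.

For $k\ge2$, Itô's formula and strong convexity give
$$\tfrac{d}{dt}\mathbb E|X_t-x^*|^k\le-k\,\mathbb E|X_t-x^*|^k+k(p+k-2)\,\mathbb E|X_t-x^*|^{k-2}.$$
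Hence, for all $t$,
$$\|X_t-x^*\|_k\le\sqrt{p+k},\qquad\|b(X_t)\|_k\le\kappa\sqrt{p+k}. \tag{5}$$

**Proof overview.** A Newton round raises the error to a power larger than one and halves the order of the moment that we control. There are only $O(\log\Lambda)$ such rounds, so it suffices to start from a moment of order polynomial in $\Lambda$. We use two lemmas, proved in Section A.1.

**Lemma 1.** *There is $C_0\ge1$ such that the following holds. Suppose $\delta\le\Lambda^{-C_0}$, $2\le k\le\Lambda^6$, and $y$ is adapted with $d_{2k}(y)\le\eta\le1$. Then $y^+$ is adapted and $d_k(y^+)\le\Lambda^{C_0}\max(\eta^{4/3},\delta)$.*

**Lemma 2.** *Let $k=\Lambda^6$, and let $C_1$ and then $C_2$ be large enough.*

*(a) In $O(\kappa\log\Lambda)$ rounds of $n$ queries, one can compute an adapted $y$ with $d_k(y)\le\Lambda^{-12C_0}$.*

*(b) If $\log(1/\varepsilon)\ge C_2(\kappa p)^2$, then in one round of at most $1/\varepsilon$ queries one can compute an adapted $y$ with $d_k(y)\le\varepsilon^{1/(4p)}\le\Lambda^{-12C_0}$.*

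**Proof of Theorem 1.** Use Lemma 2(b) if it applies, and Lemma 2(a) otherwise. Call the resulting error bound $\eta_0$. As long as $\eta_i>\varepsilon/2$, run Algorithm 1 with $\eta=\eta_i$ and set $\eta_{i+1}=\max(\eta_i^{5/4},\varepsilon/2)$. Since $\eta_i\le\Lambda^{-12C_0}$ and $C_1\ge C_0+1$,
$$\Lambda^{C_0}\max(\eta_i^{4/3},\delta)\le\eta_{i+1}.$$

The number $N$ of Newton rounds is either zero or satisfies
$$N\le1+\log_{5/4}\frac{\log(2/\varepsilon)}{\log(1/\eta_0)}\le1+\log_{5/4}\Lambda .$$
In particular $2^{N+1}\le\Lambda^6$. We may therefore apply Lemma 1 with $k=2^N,2^{N-1},\dots,2$, and the final path satisfies $\|y_n-x_n\|_2\le\varepsilon/2$.

By synchronous coupling, the law of $x_n$ is within $e^{-n\delta}(|x^*|+\sqrt p)\le\varepsilon\sqrt p/2$ of $\pi$ in $\mathsf W_2$. So $y_n$ has the required accuracy. The width is at most $2n\lesssim1/\varepsilon$.

It remains to count the rounds. In case (b), $N\le1+\log_{5/4}(8p)$. In case (a), $\log(1/\varepsilon)<C_2(\kappa p)^2$, so $\log\Lambda=O(\log(2\kappa p))$. In both cases the total is $O(\kappa\log(2\kappa p))$. ∎

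**Proof of Corollary 1.** Apply one Euler step of length $t=\varepsilon/(2\kappa\sqrt p)$ to a sample from $\hat\pi$. The map $x\mapsto x+tb(x)$ is $1$-Lipschitz. Hence the Euler steps started from $\hat\pi$ and from $\pi$ differ in total variation by at most $\mathsf W_2(\hat\pi,\pi)/\sqrt t$.

The stationary diffusion satisfies $\mathbb E|X_r-X_0|^2\le6pr$ for $r\le1/\kappa$. By Girsanov's theorem and Pinsker's inequality, the Euler step from $\pi$ is within $\kappa\sqrt p\,t=\varepsilon/2$ of $\pi$. It suffices to apply Theorem 1 with accuracy $\varepsilon\sqrt t/(2\sqrt p)$. ∎

### A.1. Proofs of the technical lemmas

**Proof of Lemma 1.** Adaptedness is clear from (1). Note that $\delta\le u\le1$ and $\eta\le u^{3/4}$. Define
$$b_u=\frac1\delta\int_u^{u+\delta}P_rb\,dr,\qquad g=\int_0^uP_rb\,dr .$$
The matrix $\nabla b_u$ is symmetric with spectrum in $[-\kappa,-1]$. By Gaussian integration by parts, it is a $\kappa/\sqrt u$-Lipschitz function of its argument. The map $g$ is $\kappa u$-Lipschitz, and $\|g(x_j)\|_{2k}\lesssim u$ by (5). The semigroup property gives
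$$\int_0^\delta P_rb\,dr+P_\delta g-g=\delta b_u. \tag{6}$$

*Step 1: a corrected diffusion follows the smoothed drift.* Put $\tilde x_j=x_j+g(x_j)$ and $B_r=x_j+\sqrt2(W_{j\delta+r}-W_{j\delta})$. By (5), $\|X_{j\delta+r}-B_r\|_k\lesssim\delta$ for $r\le\delta$. So, up to an error of $L^k$ norm $\lesssim\delta u$, the increment $\tilde x_{j+1}-\tilde x_j-\xi_j$ equals
$$T_j=\int_0^\delta b(B_r)\,dr+g(B_\delta)-g(x_j).$$

By (6), $\mathbb E_jT_j=\delta b_u(x_j)$, which differs from $\delta b_u(\tilde x_j)$ by $\lesssim\delta u$ in $L^k$. Also $\|T_j-\delta b(x_j)\|_k\lesssim\delta^{3/2}+u\sqrt\delta\lesssim u\sqrt\delta$. Separating conditional means from centered parts, we obtain
$$\tilde x_{j+1}=\tilde x_j+\delta b_u(\tilde x_j)+\xi_j+r_j+M_j,$$
where
$$r_j=\mathbb E_jr_j,\qquad\mathbb E_jM_j=0,\qquad\|r_j\|_k\lesssim\delta u,\qquad\|M_j\|_k\lesssim u\sqrt\delta .$$

*Step 2: the error recursion.* Let $e_j=y_j^+-\tilde x_j$ and $w_j=\tilde x_j-y_j$, so that $\|w_j\|_{2k}\lesssim u^{3/4}$. We have $\mathbb E_jG_j=b_u(y_j)$ and, by Gaussian integration by parts, $\mathbb E_jH_j=\nabla b_u(y_j)=:\bar H_j$. Therefore
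$$\mathbb E_je_{j+1}=(I+\delta\bar H_j)e_j+\delta\big[b_u(y_j)+\bar H_jw_j-b_u(y_j+w_j)\big]-r_j .$$
The bracket has $L^k$ norm at most $\kappa u^{-1/2}\|w_j\|_{2k}^2\lesssim u$. Moreover $|I+\delta\bar H_j|\le1-\delta$.

The centered part is
$$e_{j+1}-\mathbb E_je_{j+1}=\delta(G_j-\mathbb E_jG_j)+\delta(H_j-\bar H_j)(e_j+w_j)-M_j .$$
Here $|G_j-b(y_j)|\le2\kappa\sqrt u\,|N_j|$ and $|H_j|\le\kappa|N_j|^2$, and $N_j$ is independent of $(e_j,w_j)$. Since $\delta\le u$, the centered part has $L^k$ norm $\lesssim\delta\|e_j\|_k+u\sqrt\delta$.

*Step 3: conclusion.* If $\mathbb E[B\mid A]=0$, then
$$\|A+B\|_k^2\le\|A\|_k^2+(k-1)\|B\|_k^2.$$
Indeed, $t\mapsto\|A+tB\|_k^2$ has zero derivative at $0$ and second derivative at most $2(k-1)\|B\|_k^2$; see [18]. Thus, for some $D$ with $1\le D\lesssim1$,
$$\begin{aligned}\|e_{j+1}\|_k^2&\le\big((1-\delta)\|e_j\|_k+\delta Du\big)^2+D\delta^2\|e_j\|_k^2+D\delta u^2\\&\le(1-\delta+D\delta^2)\|e_j\|_k^2+2\delta D^2u^2 .\end{aligned}$$
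For $C_0$ large we have $D\delta\le1/2$, and induction gives $\|e_j\|_k\le\max(|g(0)|,2Du)\lesssim u$. Adding $\|g(x_j)\|_k\lesssim u$ proves the lemma. ∎

**Proof of Lemma 2.** Let $z_0=0$ and $z_{j+1}=z_j+\delta b(z_j)+\xi_j$. The map $x\mapsto x+\delta b(x)$ is $(1-\delta)$-Lipschitz. By (5), each step adds an error of $L^k$ norm at most $C\kappa\delta^{3/2}\sqrt{p+k}$. Hence
$$d_k(z)\le C\kappa\sqrt{\delta(p+k)}\qquad\text{for every }k\ge2. \tag{7}$$

(a) Start from $y=0$ and iterate (1) with $G_j=b(y_j)$ and $H_j=-\kappa I$. This is a classical waveform relaxation. It satisfies
$$y^+_{j+1}-z_{j+1}=(1-\kappa\delta)(y_j^+-z_j)+\delta\big[b(y_j)+\kappa y_j-b(z_j)-\kappa z_j\big].$$
The map $x\mapsto b(x)+\kappa x$ is $(\kappa-1)$-Lipschitz. Each round therefore multiplies $\max_j\|y_j-z_j\|_k$ by at most $1-1/\kappa$. This quantity is initially $\lesssim1$, so the claim follows from (7) when $C_1$ is large.

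(b) Let $k'=2k\log(n/\varepsilon)$, so that $k'\lesssim1$. By (5) and (7), we can choose $D\lesssim1$ with $D\ge e\max_j\|z_j\|_{k'}$. By Markov's inequality, $z$ leaves the cube $[-D,D]^p$ with probability at most $ne^{-k'}\le\varepsilon^{2k}$.

Divide this cube into $\lfloor\varepsilon^{-1/p}\rfloor^p$ equal cells and query their centers. The piecewise constant interpolant $\hat b$ satisfies $|\hat b-b|\lesssim\varepsilon^{1/p}$ on the cube. Let $y_0=0$, and let $y_{j+1}$ be the projection of $y_j+\delta\hat b(y_j)+\xi_j$ onto the cube.

On the event that $z$ stays in the cube, contractivity gives $|y_j-z_j|\lesssim\varepsilon^{1/p}$. By Cauchy–Schwarz, the complementary event contributes $\lesssim\varepsilon$ to the $L^k$ norm. Together with (7), this gives $d_k(y)\lesssim\varepsilon^{1/(2p)}$.

Finally, put $L=\log(1/\varepsilon)$. For large $C_2$ we have $\Lambda\le L^2$ and $\varepsilon^{1/(4p)}\le e^{-\sqrt L/4}$. The latter is smaller than any prescribed power of $1/\Lambda$ once $C_2$ is large enough. This proves both inequalities. ∎

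## Appendix B. Proof of the upper bound in Theorem 2

From now on, constants may depend on all parameters that are fixed as $R\to\infty$. We put $\ell=\log R$ and write $A\lesssim B$ if $A\le\ell^CB$ for large $R$. An event holds *with high probability* (w.h.p.) if its probability tends to one, uniformly over $f\in\mathcal F$ and over algorithms.

Fix a smooth radial probability density $\varphi$ that is positive on the open unit ball and zero outside it. Let $\varphi_s=s^{-p}\varphi(\cdot/s)$. For a vector field $G$ and a path $x$, put
$$\mathcal I(G,x)=\sup_{t\le h}\Big|\int_0^tK(t-u)\,G(x_u)\,du\Big| .$$
Suppose $X$ and $X'$ solve (2) with drifts $b$ and $b'$, and $b'$ is $C$-Lipschitz. Gronwall's lemma gives
$$\|X'-X\|_\infty\le e^{Ch}\,\mathcal I(b'-b,X). \tag{8}$$

**Proof overview.** We build a random surrogate of the drift by stratified sampling in space. Each round evaluates it only on the tube located by the previous round. We use two lemmas, proved in Section B.1.

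**Lemma 3.** *Fix an interval $I\subset[0,h]$ of positive length. W.h.p., the following hold for all $r\in[R^{-3},1]$.*

- **(P1)** *$\|X\|_\infty\le\ell$, and $|X_u-X_v|\le r$ whenever $|u-v|\le(r/\ell)^\nu$.*
- **(P2)** *The time spent by $X$ in any ball of radius $r$ is at most $\ell^3r^\nu$.*
- **(P3)** *For every unit vector $e$, the $r$-neighborhood in $e^\perp$ of the projection of $X(I)$ has $(p-1)$-volume at least $\ell^{-4}r^{p-1-\nu}$.*

By (P1), the $r$-neighborhood of the trajectory has volume $\lesssim r^{p-\nu}$ whenever $R^{-3}\le r\lesssim1$.

**Lemma 4.** *For $s\in[R^{-1},1]$, w.h.p. $\mathcal I(\varphi_s*b-b,X)\lesssim s^\beta$.*

**Proof of the upper bound.** *The surrogate.* Let $s\in[R^{-1},R^{-1/p}]$. Partition $\mathbb R^p$ into cubes $c$ of side $s$, with centers $z_c$, and draw independent uniform points $Y_c\in c$. Define
$$\hat b_s(x)=\sum_c\Big[b(z_c)\int_c\varphi_s(x-y)\,dy+s^p\varphi_s(x-Y_c)\big(b(Y_c)-b(z_c)\big)\Big].$$
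Then $\hat b_s=\varphi_s*b+\sum_c\zeta_c$, where the random fields $\zeta_c$ are independent and centered. Each $\zeta_c$ is bounded by $Cs$, is $C$-Lipschitz, and vanishes at distance more than $s$ from $c$. In particular, $\hat b_s$ is $C$-Lipschitz.

Let $o_c$ be the time that $X$ spends within distance $s$ of $c$. Then $\sum_co_c\le C$, and (P2) gives $\sum_co_c^2\lesssim s^\nu$. Condition on $X$ and apply Hoeffding's inequality to
$$\sum_c\int_0^tK(t-u)\,\zeta_c(X_u)\,du .$$
The term indexed by $c$ is bounded by $Cs\,o_c$, and the sum is $Cs$-Lipschitz in $t$. A union bound over a time grid of mesh $s$ shows that w.h.p. $\mathcal I(\sum_c\zeta_c,X)\lesssim s^{1+\nu/2}=s^\beta$.

Let $X^{(s)}$ solve (2) with drift $\hat b_s$. By Lemma 4 and (8),
$$\|X^{(s)}-X\|_\infty\lesssim s^\beta\quad\text{w.h.p.} \tag{9}$$

*The algorithm.* Put $s_q=R^{-\psi(a_{q-1})}$, $\hat X^0=0$ and $\hat X^q=X^{(s_q)}$. By (P1) and (9), there is a constant $C$ such that w.h.p.
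$$\|\hat X^q-X\|_\infty\le\rho_q:=\ell^CR^{-a_q}\qquad\text{for }0\le q\le Q.$$
The sequence $a_q$ is nondecreasing. So on this event $\hat X^q$ stays within $2\rho_{q-1}$ of $\hat X^{q-1}$.

In round $q$, query $z_c$ and $Y_c$ for every cube within distance $2\rho_{q-1}+s_q$ of the range of $\hat X^{q-1}$. On the event above, the answers determine $\hat b_{s_q}$ along $\hat X^q$, and hence determine $\hat X^q$.

The queried cubes lie within $3\rho_{q-1}+Cs_q$ of the range of $X$. Their number is therefore
$$\lesssim\big(R^{-a_{q-1}}+s_q\big)^{p-\nu}s_q^{-p}\lesssim R,$$
because $p\psi(a)-(p-\nu)a\le1$ and $\nu\psi(a)\le1$. The algorithm stops and returns $0$ if this budget is exceeded or if the new path leaves the explored region.

Thus $Q$ rounds of $\ell^CR$ queries give error $\lesssim R^{-a_Q}$ w.h.p. Replacing $R$ by $R/\ell^C$ proves the upper bound. ∎

### B.1. Proofs of the technical lemmas

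By Girsanov's theorem, in both cases the relative entropy of the law of $X$ with respect to the law of $Z$ is $\frac14\mathbb E\int_0^h|b(X_u)|^2du$. This is bounded uniformly over $\mathcal F$. The entropy inequality then gives, for every measurable set $E$ of paths,
$$\mathbb P(X\in E)\le\frac{C}{\log\big(1/\mathbb P(Z\in E)\big)}. \tag{10}$$
It is therefore enough to prove both lemmas with $Z$ in place of $X$.

**Proof of Lemma 3.** *Vanilla case.* Property (P1) follows from Lévy's modulus of continuity.

Consider a cylinder of radius $r$ around a line. Since $p-1\ge2$, its expected occupation time from any starting point is at most
$$\int_0^h\min(1,Cr^2/u)\,du\le Cr^2\ell .$$
By Khasminskii's lemma, the occupation time exceeds $2Cr^2\ell^{5/2}$ with probability at most $2e^{-\ell^{3/2}}$.

Inside the ball $B(0,\ell)$, every cylinder of radius $r\in[R^{-3},1]$ is contained in a cylinder of radius at most $4r$ from a fixed family of size $R^C$. A union bound shows that w.h.p. every cylinder of radius $r$ has occupation time at most $\ell^3r^2$. This implies (P2).

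It also implies that a maximal $r$-separated subset of any projection of $Z(I)$ has at least $|I|/(\ell^3r^2)$ points. The balls of radius $r/2$ around these points are disjoint, which gives (P3).

*Kinetic case.* The path $Z$ is $C^1$, which gives (P1). Since $p\ge2$, the velocity $V$ almost surely never vanishes. So $[0,h]$ splits into finitely many intervals, on each of which some linear coordinate of $Z$ has derivative bounded below by a positive number. This gives (P2) with a finite random constant in place of $\ell^3$.

Almost surely, $Z(I)$ is not contained in a line. By compactness, its projections have diameter at least some random $d>0$, uniformly in $e$. They are connected, so their $r$-neighborhoods have volume at least $c\,d\,r^{p-2}$. These random constants do not depend on $R$, and the lemma follows. ∎

**Proof of Lemma 4.** Let $\Phi$ be the Newtonian potential of $\varphi-\delta_0$, so that $\Delta\Phi=\varphi-\delta_0$. By Newton's shell theorem, $\Phi$ vanishes outside the unit ball. Both $\Phi$ and $\nabla\Phi$ are integrable. Hence $g=s^{-p}\Phi(\cdot/s)*b$ is $C^2$, and
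$$G:=\varphi_s*b-b=s^2\Delta g,\qquad|\nabla g|\le C,\qquad|G|\le Ms .$$

*Vanilla case.* Itô's formula gives
$$\int_0^tG(Z_u)\,du=s^2\Big(g(Z_t)-g(0)-\int_0^t\nabla g(Z_u)\,dZ_u\Big).$$
By Doob's inequality, $\mathbb E\,\mathcal I(G,Z)\le Cs^2$.

*Kinetic case.* Here the gain of half a derivative is a form of velocity averaging [19]. For $0<u<v$, the law of $Z_v$ given $Z_u$ is Gaussian with covariance $\sigma^2I$. The variance $\sigma^2$ is the supremum of $(\int_0^vw)^2/\|w\|_{\mathcal H}^2$ over functions $w$ with $\int_0^uw=0$, where
$$\|w\|_{\mathcal H}^2=\frac{w(0)^2}\gamma+\frac1{2\gamma^2}\int_0^h(w'+\gamma w)^2$$
is the squared Cameron–Martin norm for a coordinate of $V$. The choice $w(r)=\min(r,u)-u/2$ yields $\sigma^2\ge c(v-u)^2u$.

Gaussian integration by parts gives $|\mathbb E[G(Z_v)\mid Z_u]|\le Cs^2/\sigma$. Therefore
$$\mathbb E\Big|\int_0^tG(Z_u)\,du\Big|^2\le Cs^2\iint_{0<u<v<h}\min\Big(1,\frac s{(v-u)\sqrt u}\Big)\,du\,dv\le Cs^3\ell .$$
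Since $K(0)=0$, integration by parts bounds $\mathcal I(G,Z)$ by $\gamma\int_0^h|\int_0^tG(Z_u)\,du|\,dt$. Hence $\mathbb E\,\mathcal I(G,Z)\le Cs^{3/2}\sqrt\ell$.

In both cases, Markov's inequality completes the proof. ∎

## Appendix C. Proof of the lower bound in Theorem 2

**Proof overview.** The hard potential is a quadratic plus independent random perturbations at scales $s_0,\dots,s_Q$. After $q$ rounds, the algorithm has seen almost none of the $q$-th perturbation along the trajectory. The unseen part spreads the position in all $p$ directions. As a result, round $q+1$ cannot locate the trajectory at scale $s_{q+1}$.

**The random potential.** Fix a small $\tau>0$. Define
$$\sigma_0=\tau,\qquad\alpha_q=\tau+\beta\sigma_q,\qquad\sigma_{q+1}=\psi(\alpha_q)+2\tau,$$
$$\omega=R^{-\tau},\qquad s_q=R^{-\sigma_q},\qquad\eta_q=\omega s_q^\beta=R^{-\alpha_q}.$$
By (4), $\alpha_Q\to a_Q$ as $\tau\to0$. For small $\tau$, all these scales exceed $R^{-2}$.

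Partition $\mathbb R^p$ into cubes of side $s_q$. Let $D_q$ be the union of those that meet $B(0,2\ell)$ but not $B(0,s_q)$. With independent white noises $\Xi_q$ on $D_q$, and $\mu=(m+M)/2$, set
$$f(x)=\frac\mu2|x|^2+\sum_{q=0}^Qf_q(x),\qquad f_q(x)=\omega s_q^{2-p/2}\int_{D_q}\varphi\Big(\frac{x-y}{s_q}\Big)\,\Xi_q(dy).$$

Each $f_q$ is smooth and compactly supported, and $\nabla f_q(0)=0$. Its second and third derivatives have standard deviations at most $C\omega$ and $C\omega/s_q$. By Dudley's entropy bound, $\mathbb E\|\nabla^2f_q\|_\infty\le C\omega\sqrt\ell$. Thus w.h.p.
$$\sum_q\|\nabla^2f_q\|_\infty\le\omega\ell. \tag{11}$$
On this event, $f$ and every $f-f_q$ belong to $\mathcal F$. Lemma 3 applies to their trajectories, conditionally on the potential.

**The information after $q$ rounds.** Fix an algorithm. Let $S_q$ be the union of the cubes of $D_q$ within distance $s_q$ of a query made in rounds $1,\dots,q$. Let $\mathcal G_q$ be the $\sigma$-field generated by $Z$, the seed, the noises $\Xi_{q'}$ with $q'\ne q$, the set $S_q$, and the restriction of $\Xi_q$ to $S_q$.

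The queries of rounds $1,\dots,q+1$ are $\mathcal G_q$-measurable, and the output is $\mathcal G_Q$-measurable. The noises on different cubes are independent, and each decision to reveal a cube depends only on what was already revealed. Hence, given $\mathcal G_q$, the restriction of $\Xi_q$ to $D_q\setminus S_q$ is still a white noise.

Let $\bar X^q$ be the solution of (2) for the potential $f-f_q$. It is $\mathcal G_q$-measurable. For $t_*\in(0,h]$, let $T_q(t_*)$ be the time that $X$ spends, during $[t_*,h]$, within distance $(3+\sqrt p)s_q$ of a query of rounds $1,\dots,q$. We will prove by induction that
$$\text{for every fixed }t_*\in(0,h],\qquad T_q(t_*)\le R^{-\tau}\ \text{ w.h.p.} \tag{$\mathrm H_q$}$$
The main step is the next lemma, proved in Section C.1.

**Lemma 5.** *Assume $(\mathrm H_q)$ and fix $t_*\in(0,h]$. There are events $\Omega_1\in\mathcal G_q$ and $\Omega_2$, both of high probability, with the following properties. On $\Omega_2$, we have $\|X-\bar X^q\|_\infty\lesssim\eta_q$. On $\Omega_1$, the path $\bar X^q$ satisfies (P2), and for all $t\in[t_*,h]$, $x\in\mathbb R^p$ and $r>0$,*
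$$\mathbb P\big(\Omega_2\cap\{|X_t-x|\le r\}\,\big|\,\mathcal G_q\big)\lesssim(r/\eta_q)^p .$$

**Proof of the lower bound.** The statement $(\mathrm H_0)$ is trivial, since no query has been made. Assume $(\mathrm H_q)$ for some $q<Q$.

If $\alpha_q\ge1/\nu$, then $\psi(\alpha_q)=1/\nu$. By (P2) alone, w.h.p.
$$T_{q+1}(t_*)\lesssim R\,s_{q+1}^\nu=R^{-2\tau\nu}.$$

If $\alpha_q<1/\nu$, then $\psi(\alpha_q)=(1+(p-\nu)\alpha_q)/p>\alpha_q$, so $s_{q+1}\le\eta_q$. Consider one of the at most $QR$ queries of rounds $1,\dots,q+1$, and call it $x$. On $\Omega_2$, the point $X_t$ can be within $Cs_{q+1}$ of $x$ only when $|\bar X^q_t-x|\lesssim\eta_q$. On $\Omega_1$, such times form a $\mathcal G_q$-measurable set of measure $\lesssim\eta_q^\nu$. Lemma 5 gives
$$\mathbb E\big[T_{q+1}(t_*)\mathbf 1_{\Omega_1\cap\Omega_2}\big]\lesssim R\,\eta_q^\nu\,(s_{q+1}/\eta_q)^p=R^{-2\tau p}.$$

In both cases $(\mathrm H_{q+1})$ follows, using Markov's inequality in the second.

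Now apply Lemma 5 with $q=Q$, $t=t_*=h$, $x=\hat X$ and $r=\eta_QR^{-\tau}$. It shows that w.h.p. $|\hat X-X_h|>R^{-\alpha_Q-\tau}$. Since $f\in\mathcal F$ w.h.p., there is a fixed $f\in\mathcal F$ for which this inequality has probability $1-o(1)$. Letting $\tau\to0$ proves the lower bound on $\mathcal E(Q,R)$.

For the last claim of Theorem 2, use a single perturbation at scale $s=R^{-1/\nu-2\tau}$, and reveal the cubes near all $R$ queries. The hypothesis of Lemma 5 then follows from (P2), and the proof of that lemma does not use the number of rounds. ∎

### C.1. Proof of Lemma 5

We drop the index $q$ from $s,\eta,D,S,\Xi,\mathcal G$ and $\bar X$.

*Step 1: size of the displacement.* The path $\bar X$ is independent of $f_q$. Given $\bar X$, the vector $\int_0^tK(t-u)\nabla f_q(\bar X_u)\,du$ is a centered Gaussian. By (P2), its variance is at most
$$C\omega^2s^2\iint\mathbf 1\{|\bar X_u-\bar X_v|\le2s\}\,du\,dv\lesssim\omega^2s^{2+\nu}=\eta^2 .$$
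By (11) and (P1), its Lipschitz constant in $t$ is $\lesssim1$. A union bound over a time grid of mesh $\eta$, followed by (8), gives $\|X-\bar X\|_\infty\le\ell^C\eta$ w.h.p. Let $\Omega_2$ be the intersection of this event with (11).

*Step 2: the unseen noise acts in every direction.* Write $\tilde f=f-\mu|\cdot|^2/2$. By variation of constants,
$$X_t=\tilde Z_t-\int_0^tJ(t-u)\,\nabla\tilde f(X_u)\,du, \tag{12}$$
where $\tilde Z$ depends only on $Z$. In the vanilla case, $J(u)=e^{-\mu u}$. In the kinetic case, $J''+\gamma J'+\gamma\mu J=0$ with $J(0)=0$ and $J'(0)=\gamma$. Since $\gamma>4\mu$, in both cases $J>0$ on $(0,h]$.

For $t\in[t_*,h]$, define the $\mathcal G$-measurable objects
$$A(y)=\int_0^tJ(t-u)\,\varphi\Big(\frac{\bar X_u-y}s\Big)du,\qquad k=\mathbf 1_{D\setminus S}\nabla A,\qquad\Gamma=\int kk^\top dy .$$
By (P1), the support of $A$ has volume $\lesssim s^{p-\nu}$. By (P2), $|k|\lesssim s^{\nu-1}$. We claim that w.h.p., for all $t\in[t_*,h]$ and all unit vectors $e$,
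$$s^{p+\nu-2}\lesssim e^\top\Gamma e\lesssim s^{p+\nu-2}. \tag{13}$$
The upper bound is immediate. For the lower bound, Cauchy–Schwarz shows that it suffices to prove $\int|e\cdot k|\gtrsim s^{p-1}$.

Let $I=[t_*/4,t_*/2]$, let $t'>0$ be small, and put $\rho=\max_{u\le t'}|\bar X_u|$. Consider the event
$$\min_{u\in I}|\bar X_u|\ge\rho+3/\ell. \tag{14}$$
Almost surely $Z$ avoids the origin during $I$. This follows by covering from (P1), because $p>\nu$ and the density of $Z_u$ is bounded for $u\in I$. By (10), the limit superior as $R\to\infty$ of the probability that (14) fails tends to zero with $t'$. The exponents of $\ell$ below do not depend on $t'$, so we may fix $t'$ and argue on (14).

Choose an $\ell$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $0$ for $|y|\le\rho+1/\ell$ and to $1$ for $|y|\ge\rho+2/\ell$. For large $R$, the function $\chi A$ is supported in $D$. By (P1), $\chi A\gtrsim s^\nu$ on the $s/4$-neighborhood of $\bar X(I)$.

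The variation of $\chi A$ along a line is at least its maximum on that line. Integrating over lines parallel to $e$ and using (P3), we get
$$\int|\partial_e(\chi A)|\gtrsim s^\nu\cdot s^{p-1-\nu}=s^{p-1}.$$
On the other hand,
$$\int|e\cdot k|\ge\int|\partial_e(\chi A)|-\int|\nabla\chi|\,A-\int_S\chi\,|\nabla A| .$$

The second term on the right is at most $C\ell s^p$. In the third, times $u\le t'$ contribute nothing because of $\chi$. A time $u>t'$ contributes only if $\bar X_u$ is within $s$ of $S$. On $\Omega_2$, this forces $X_u$ to be within $(3+\sqrt p)s$ of a query. By $(\mathrm H_q)$, the third term is therefore w.h.p. at most
$$Cs^{p-1}T_q(t')\le Cs^{p-1}R^{-\tau}.$$
Both terms are smaller than $s^{p-1}$ by a power of $R$, which proves (13).

Let $\Omega_1$ be the event that (13) holds and $\bar X$ satisfies (P1) and (P2). It belongs to $\mathcal G$.

*Step 3: the small-ball bound.* Condition on $\mathcal G$, assume $\Omega_1$, and fix $t$. Set $\lambda=\Gamma^{-1}\int k\,d\Xi$. On $D\setminus S$ we can write $\Xi=\Xi^\perp+(\lambda\cdot k)\,dy$, where $\lambda\sim\mathcal N(0,\Gamma^{-1})$ is independent of $\Xi^\perp$.

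Condition also on $\Xi^\perp$. Let $\lambda$ and $\lambda'$ be two values for which $\Omega_2$ holds, and let $X$ and $X'$ be the corresponding trajectories. With $w=\lambda-\lambda'$, the two potentials differ by
$$g(x)=\omega s^{2-p/2}\int\varphi\Big(\frac{x-y}s\Big)\,w\cdot k(y)\,dy .$$

Put $B=\omega s^{p/2+\nu}|w|$. The bound on $k$ gives $\|\nabla g\|_\infty\lesssim B$ and $\|\nabla^2g\|_\infty\lesssim B/s$. By (8), $\|X-X'\|_\infty\lesssim B$.

Subtract the two equations (12), and use (11) together with $\|X-\bar X\|_\infty\lesssim\eta$. This gives
$$X_t-X_t'=-\int_0^tJ(t-u)\,\nabla g(\bar X_u)\,du+E,\qquad|E|\lesssim B\,(\omega+\eta/s).$$
By the definition of $A$, the first term equals $\omega s^{2-p/2}\Gamma w$, and by (13) its norm is $\gtrsim B$. The factor $\omega+\eta/s$ is bounded by a negative power of $R$. Hence, for large $R$,
$$|X_t-X_t'|\gtrsim\omega s^{p/2+\nu}\,|\lambda-\lambda'| .$$

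The set of $\lambda$ for which $\Omega_2$ holds and $|X_t-x|\le r$ therefore has diameter $\lesssim r/(\omega s^{p/2+\nu})$. By (13), the density of $\lambda$ is at most $(\det\Gamma)^{1/2}\lesssim s^{p(p+\nu-2)/2}$. So this set has probability
$$\lesssim\bigg(\frac{r\,s^{(p+\nu-2)/2}}{\omega s^{p/2+\nu}}\bigg)^p=\Big(\frac r{\omega s^{1+\nu/2}}\Big)^p=\Big(\frac r\eta\Big)^p .$$
Integrating over $\Xi^\perp$ completes the proof. ∎
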